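\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{defi}{Definition}[section]
\newtheorem{thm}[defi]{Theorem}
\newtheorem{lemm}[defi]{Lemma}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{coro}[defi]{Corollary}
\newtheorem{assum}[defi]{Assumption}
\newtheorem{prob}[defi]{Problem}
\newtheorem{remark}[defi]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\wh}{\widehat}

\begin{document}

\title[Robust reinsurance beyond the diffusion approximation]{Robust consumption, investment and reinsurance for recursive preferences beyond the diffusion approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We solve the robust consumption, investment and reinsurance problem of an insurer with Epstein--Zin preferences in the Cram\'er--Lundberg model with a diffusion perturbation. The claim size law is arbitrary with finite mean, every per-claim treaty is available, and the insurer is ambiguous about drifts, claim frequency and claim severity. Risk aversion and the elasticity of intertemporal substitution may be any positive numbers. Since a retention cannot exceed the claim, the problem is not homogeneous in wealth. We prove that its nonlocal Isaacs equation has a concave classical solution, that the game has a saddle point, and that the optimal strategy is unique. The optimal treaty is excess-of-loss, and its retention is asymptotically the same explicit fraction of capital for very small and very large insurers. The diffusion model of Dadzie, Kuissi-Kamdem and Ndengo is a special case, for which we obtain corrected closed-form formulas.
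\end{abstract}

\section{Introduction}
An insurer must decide how much to pay out, how much to invest and which claims to cede. Epstein--Zin utility \cite{EZ} allows these decisions to depend separately on risk aversion $\gamma$ and on the elasticity of intertemporal substitution (EIS) $\psi$. Maenhout's entropy penalty \cite{Mae} adds a concern that the reference model is wrong.

Dadzie, Kuissi-Kamdem and Ndengo \cite{DKN} brought these ingredients together for an insurer with a terminal liability. Their main theorem proposes closed-form strategies when $\gamma,\psi>1$ and further inequalities between the parameters hold. Guo, Li and Zhou \cite{GLZ} then allowed an Ornstein--Uhlenbeck stock drift, with exact solutions for unit EIS or when $\psi$ is tied to the other parameters. Both papers replace the claims by a Brownian motion and use proportional reinsurance with no upper bound on the retained share. This makes the problem homogeneous in wealth. It also removes the choice of treaty, the distinction between frequency and severity, and the constraint that one cannot retain more than the whole claim.

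Claims with jumps have been studied under time-additive utility. Moore and Young \cite{MY} derived a dynamic form of Arrow's deductible theorem \cite{Arr} from the Bellman equation, which they solved in special cases and numerically. Zou and Cadenillas \cite{ZC} found explicit solutions for losses proportional to wealth, where homogeneity is restored. Touzi \cite{Tou} and Mnif \cite{Mni} treated proportional cover by duality. Without jumps, smoothness under a non-homogeneous portfolio constraint was obtained on an infinite horizon in \cite{VZ} and, for Epstein--Zin utility, in \cite{TTZZ}. We know of no earlier construction of a classical solution and an optimal feedback for unrestricted treaties and general claims that do not scale with wealth, under recursive or robust power-type preferences.

The present paper gives such a construction. Theorem \ref{main} solves the problem for all $\gamma,\psi>0$, all levels of ambiguity aversion, all compound Poisson claims with finite mean, and every initial capital above the solvency level. Theorem \ref{structure} describes the solution. In particular, it shows that when the diffusion model of \cite{DKN} is given the constraint that the retained share is at most one, reinsurance is bought exactly below a single capital threshold. Corollary \ref{closed} treats the model of \cite{DKN} itself, and Remark \ref{correction} explains why its formulas differ from theirs. Our coefficients are constant, so the stochastic drift of \cite{GLZ} is not covered.

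The main difficulty is that the Isaacs equation is nonlocal, fully nonlinear and not uniformly parabolic a priori. We add artificial constraints that preserve convexity and then remove them by a uniform bound on the second derivative. The maximum principles used for this follow ideas of Korevaar \cite{Kor} and of Ishii and Lions \cite{IL}. The verification combines the utility gradient of Duffie and Skiadas \cite{DS} with the perturbation by a small multiple of the candidate optimum used by Herdegen, Hobson and Jerome \cite{HHJ}. It needs no integrability of competing wealth processes.

Section \ref{s2} sets up the model and the problem. Section \ref{s3} states the main results, Section \ref{s4} discusses special cases, and Section \ref{s5} concludes. The proofs are in the appendices.

\section{Model and problem formulation}\label{s2}
\subsection{Probability setting and wealth process}
Fix $T>0$. Let $(\Omega,\mathcal F,(\mathcal F_t)_{t\le T},\PP)$ carry the augmented filtration of a two-dimensional Brownian motion $B=(W,W^{re})^\top$ and an independent Poisson random measure $N$ on $[0,T]\times(0,\infty)$. The compensator of $N$ is $\dd t\,\lambda(\dd z)$, where
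\[
\Lambda:=\lambda((0,\infty))<\infty,\qquad \int z\,\lambda(\dd z)<\infty .
\]
A bond earns the rate $r$, and a stock follows $\dd S=S((r+\mu)\dd t+\sigma\dd W)$ with $\sigma>0$. Aggregate claims have the differential
\[
\kappa\zeta\,\dd t-\sqrt{\kappa\beta}\,(\rho^S\dd W_t+\rho^{re}\dd W^{re}_t)+\int z\,N(\dd t,\dd z),
\]
where $\kappa\ge0$, $\zeta,\beta,\rho^{re}>0$ and $(\rho^S)^2+(\rho^{re})^2=1$. We call the first two terms small claims and the last term large claims. The classical Cram\'er--Lundberg model is the case $\kappa=0$.

The insurer consumes at rate $c$ and invests the amount $\pi^S$ in the stock. It retains a share $\pi^{re}\in[0,\bar\pi]$ of the small claims, where $0<\bar\pi\le\infty$. The choice $\bar\pi=1$ forbids taking on outside business. Of a large claim of size $z$ it retains any amount $R(z)\in[0,z]$. Reinsurance is priced by the expected value principle, with loading $\nu^{re}$ for small claims and $\nu>0$ for large claims. The model of \cite{DKN} is the case $\lambda=0$, $\bar\pi=\infty$.

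Let $m_0$ be the premium income net of the price of ceding all claims, let $G\in\R$ be a liability due at $T$, and let $\widetilde X$ be the surplus. As in \cite{DKN}, we absorb the deterministic cash flows into the state. The \emph{free capital} is
\[
X_t:=\widetilde X_t+m_0\int_t^Te^{-r(s-t)}\dd s-e^{-r(T-t)}G ,\qquad x_0:=X_0 .
\]
Put
\begin{gather*}
\pi:=\big(\sigma\pi^S+\rho^S\sqrt{\kappa\beta}\,\pi^{re},\ \rho^{re}\sqrt{\kappa\beta}\,\pi^{re}\big)^\top,\qquad L:=\rho^{re}\sqrt{\kappa\beta}\,\bar\pi,\\
\eta_1:=\frac\mu\sigma,\qquad \eta_2:=\frac{\nu^{re}\kappa\zeta-\rho^S\sqrt{\kappa\beta}\,\eta_1}{\rho^{re}\sqrt{\kappa\beta}},
\end{gather*}
with $L=\eta_2=0$ if $\kappa=0$. Then $\pi$ ranges over $\Pi:=\{\pi\in\R^2:0\le\pi_2\le L\}$. Writing $a=(c,\pi,R)$, we have
\begin{equation}\label{wealth}
\begin{gathered}
\dd X_t=b(X_t,a_t)\dd t+\pi_t^\top\dd B_t-\int R_t(z)N(\dd t,\dd z),\\
b(x,a):=rx-c+\pi^\top\eta+(1+\nu)\int R\,\dd\lambda .
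\end{gathered}
\end{equation}

\begin{defi}
A predictable strategy $a$ with $c\ge0$, $\pi\in\Pi$ and $0\le R(z)\le z$ is admissible if $\int_0^T(c_t+|\pi_t|^2)\dd t<\infty$ and $X\ge0$ almost surely. The set of admissible strategies is denoted by $\mathcal A$.
\end{defi}
Admissibility implies $R_t(z)\le X_{t-}$ for $\dd t\otimes\lambda\otimes\PP$-almost every point. We assume $x_0>0$. Nothing is lost: if $B$ is given the drift $-\eta$ and $N$ the intensity $(1+\nu)\lambda$, then $e^{-rt}X_t$ is a supermartingale, so $x_0=0$ forces $X\equiv0$.

\subsection{The problem of an ambiguity-averse insurer}
Each $\Q\sim\PP$ has Girsanov kernels $(\xi,\phi)$. This means that $B+\int\xi\,\dd t$ is a $\Q$-Brownian motion and that $N$ has $\Q$-compensator $\phi_t(z)\lambda(\dd z)\dd t$. Thus $\phi$ distorts both frequency and severity. Given ambiguity aversions $\Phi,\Phi_N\ge0$, the penalty rate is
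\[
\ee^\Q_t:=\frac{|\xi_t|^2}{2\Phi}+\frac1{\Phi_N}\int(\phi_t\ln\phi_t-\phi_t+1)\,\dd\lambda .
\]
If $\Phi=0$ we allow only $\xi=0$, if $\Phi_N=0$ we allow only $\phi=1$, and the corresponding term is dropped. Let $\mathcal Q$ be the set of such $\Q$ whose density is in $L^{1+\epsilon}(\PP)$ for some $\epsilon>0$. These measures have finite relative entropy, so $\E^\Q\int_0^T\ee^\Q_t\dd t<\infty$. By H\"older's inequality, $\mathcal Q$ contains the models of \cite{DKN}, for which $\E\exp\int_0^T|\xi_t|^2\dd t<\infty$.

Fix $\delta,\gamma,\psi>0$ and define
\[
\ell_n(y):=\int_1^ys^{-n}\dd s,\qquad F(c,u):=\delta u\,\ell_{1/\psi}(c/u),\qquad\Gamma:=\gamma+\Phi .
\]
We measure utility in units of wealth, which covers $\gamma=1$ and $\psi=1$ at no extra cost.

\begin{defi}\label{util}
Let $(a,\Q)\in\mathcal A\times\mathcal Q$. Let $U$ be c\`adl\`ag and adapted, with $U>0$, $U_->0$ and $\int_0^T|F(c_t,U_t)|\dd t<\infty$, and put
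\[
M:=\ell_\gamma(U)+\int_0^\cdot U_t^{-\gamma}\big(F(c_t,U_t)+\ee^\Q_tU_t\big)\dd t .
\]
We call $U$ a utility process if $U_T=X_T$ and, under $\Q$, $M$ is a local martingale and $\ell_\gamma(U)$ is of class (D). We call $U$ a subsolution if $U_T\le X_T$ and, under $\Q$, $M$ is a local submartingale and $\ell_\gamma(U)^+$ is of class (D). Set
\[
J(a,\Q):=\sup\{U_0:U\text{ is a subsolution}\},\qquad\sup\emptyset:=0 .
\]
\end{defi}
For $\gamma,\psi\ne1$ and $\theta=(1-\gamma)/(1-1/\psi)$, the substitution $V_t=e^{-\delta\theta t}U_t^{1-\gamma}/(1-\gamma)$ turns the equation of a utility process into the robust recursion \cite[(2.16)]{DKN}, which builds on \cite{Xing}. The functional $J$ extends that utility to all pairs $(a,\Q)$.

\begin{prop}\label{consistent}
Let $U$ be a utility process for $(a,\Q)$ such that $(1-\gamma)(\delta\ell_{1/\psi}(c/U)+\ee^\Q)$ is bounded above by a constant. Then $J(a,\Q)=U_0$. The condition always holds if $\gamma,\psi>1$.
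\end{prop}
\begin{proof}See Appendix \ref{A}.\end{proof}

\begin{prob}\label{problem}
Find $\mathcal V:=\sup_{a\in\mathcal A}\inf_{\Q\in\mathcal Q}J(a,\Q)$, a strategy attaining it, and a worst-case model.
\end{prob}

\section{Solution to the robust optimisation problem}\label{s3}
We look for an optimal utility of the form $u(t,X_t)$. Suppose that a claim multiplies the utility by $\varrho>0$. Its contribution under the worst intensity is
\begin{equation}\label{j}
j(\varrho):=\min_{\phi>0}\Big\{\phi\,\ell_\gamma(\varrho)+\frac{\phi\ln\phi-\phi+1}{\Phi_N}\Big\}=\frac{1-e^{-\Phi_N\ell_\gamma(\varrho)}}{\Phi_N},
\end{equation}
and the minimiser is $\phi=e^{-\Phi_N\ell_\gamma(\varrho)}$. If $\Phi_N=0$, then $j=\ell_\gamma$. The derivative $j'(\varrho)=\varrho^{-\gamma}e^{-\Phi_N\ell_\gamma(\varrho)}$ is positive, $j''<0$, $j'(0+)=\infty$ and $j'(1)=1$. Hence there is a unique $\varrho_*\in(0,1)$ with
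\begin{equation}\label{rhostar}
j'(\varrho_*)=1+\nu .
\end{equation}
Minimising also over $\xi$ leads to the equation
\begin{equation}\label{HJB}
u_t+\sup_{a\in\mathbb A(x)}\mathcal L^au=0\quad\text{on }[0,T]\times(0,\infty),\qquad u(T,x)=x,
\end{equation}
where
\[
\mathcal L^au:=F(c,u)+b(x,a)u_x+\frac{|\pi|^2}2\Big(u_{xx}-\Gamma\frac{u_x^2}u\Big)+u\int j\Big(\frac{u(t,x-R(z))}{u(t,x)}\Big)\lambda(\dd z).
\]
Here $\mathbb A(x)$ is the set of $(c,\pi,R)$ with $c>0$, $\pi\in\Pi$, $0\le R(z)\le z$ and $R(z)<x$.

Suppose that $u(t,\cdot)$ is concave, $u_x>0$ and $u(t,0+)=0$. Put $A:=-u_{xx}/u_x+\Gamma u_x/u>0$. The maximisation separates into strictly concave scalar problems, whose solutions are
\begin{equation}\label{feedback}
\wh c=u\Big(\frac\delta{u_x}\Big)^\psi,\qquad \wh\pi=\Big(\frac{\eta_1}A,\ \frac{\eta_2^+}A\wedge L\Big)^\top,\qquad\wh R(z)=z\wedge d(t,x).
\end{equation}
The retention $d=d(t,x)\in(0,x)$ is the unique root of
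\begin{equation}\label{retention}
j'\Big(\frac{u(t,x-d)}{u(t,x)}\Big)\,u_x(t,x-d)=(1+\nu)\,u_x(t,x).
\end{equation}
Indeed, the left side increases strictly from $u_x(t,x)$ to $\infty$ as $d$ runs over $[0,x)$. The candidate worst-case kernels are
\begin{equation}\label{worst}
\wh\xi=\Phi\varsigma,\quad\wh\phi(z)=e^{-\Phi_N\ell_\gamma(\varrho(z))},\qquad\text{where}\quad\varsigma:=\frac{u_x}u\wh\pi,\quad\varrho(z):=\frac{u(t,x-\wh R(z))}{u(t,x)} .
\end{equation}

Two linear functions will bound $u$. Let
\[
g(p):=\max_{\chi>0}\{\delta\ell_{1/\psi}(\chi)-p\chi\},\qquad p>0 .
\]
This equals $(\delta^\psi p^{1-\psi}-\delta\psi)/(\psi-1)$ if $\psi\neq1$ and $\delta\ln(\delta/p)-\delta$ if $\psi=1$. Define $r_0\le r_1$ by
\[
r_0:=r+\frac{\eta_1^2+(\eta_2^+)^2\mathbf 1_{\{L=\infty\}}}{2\Gamma},\qquad r_1:=r+\frac{\eta_1^2+(\eta_2^+)^2}{2\Gamma}+\Lambda\big((1+\nu)(1-\varrho_*)+j(\varrho_*)\big).
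\]
Let $k_i$ solve $k_i'+k_i(g(k_i)+r_i)=0$ with $k_i(T)=1$. Then $0<k_0\le k_1$, and with $\varpi_i:=\delta\psi+(1-\psi)r_i$,
\begin{equation}\label{k}
k_i(t)=\begin{cases}\Big(e^{-\varpi_i(T-t)}+\delta^\psi\int_0^{T-t}e^{-\varpi_is}\dd s\Big)^{1/(\psi-1)},&\psi\ne1,\\[4pt]
\exp\big((1-e^{-\delta(T-t)})(\ln\delta-1+r_i/\delta)\big),&\psi=1.\end{cases}
\end{equation}

We need one assumption: some Brownian risk that can be taken on any scale earns a premium. It holds in the setting of the main theorem of \cite{DKN}.
\begin{assum}\label{ass}
Either $\mu\ne0$, or $L=\infty$ and $\eta_2>0$.
\end{assum}

Write $C^\alpha$ and $C^{2+\alpha}$ for the parabolic H\"older spaces on $[0,T]\times\R$. Their norms $\|\cdot\|_\alpha$ and $\|\cdot\|_{2+\alpha}$ include the supremum norm.

\begin{prop}\label{existence}
Under Assumption \ref{ass}, equation \eqref{HJB} has a classical solution $u$ that is concave in $x$ and satisfies
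\begin{equation}\label{bounds}
k_0(t)\le u_x(t,x)\le u(t,x)/x\le k_1(t).
\end{equation}
For some $\alpha\in(0,1)$, the function $w(t,y):=e^{-y}u(t,e^y)$ and its derivative $w_y$ belong to $C^{2+\alpha}$. The ratios $\wh c/x$, $\wh\pi/x$ and $\wh R(z)/x$ are bounded and Lipschitz in $\ln x$, uniformly in $(t,z)$. The ratios $\wh c/x$ and $(x-d)/x$ are bounded away from zero.
\end{prop}
\begin{proof}See Appendix \ref{B}.\end{proof}

We can now state the main result.

\begin{thm}\label{main}
Let $\gamma,\psi,\delta>0$, $\Phi,\Phi_N\ge0$ and $x_0>0$, and suppose that Assumption \ref{ass} holds. Let $u$ be as in Proposition \ref{existence}.
\begin{itemize}
\item[(i)] Equation \eqref{wealth} with the feedback \eqref{feedback} has a unique strong solution $\wh X>0$. Evaluated at $(t,\wh X_{t-})$, formulas \eqref{feedback} and \eqref{worst} define $\wh a\in\mathcal A$ and $\wh\Q\in\mathcal Q$. The process $\wh U_t:=u(t,\wh X_t)$ is a utility process for $(\wh a,\wh\Q)$.
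\item[(ii)] For all $a\in\mathcal A$ and $\Q\in\mathcal Q$,
\[
J(a,\wh\Q)\le J(\wh a,\wh\Q)=u(0,x_0)\le J(\wh a,\Q).
\]
Hence $\mathcal V=u(0,x_0)=\inf_\Q\sup_aJ(a,\Q)$. Both inequalities remain true if $J$ is replaced by the initial value of any utility process of the pair concerned.
\item[(iii)] Up to null sets, $\wh a$ is the only optimal strategy in Problem \ref{problem}. In particular, among all treaties the excess-of-loss treaty $z\wedge d(t,\wh X_{t-})$ is uniquely optimal.
\end{itemize}
\end{thm}

In the original variables, $\wh\pi^{re}=\wh\pi_2/(\rho^{re}\sqrt{\kappa\beta})$ when $\kappa>0$, and $\wh\pi^S=(\wh\pi_1-\rho^S\sqrt{\kappa\beta}\,\wh\pi^{re})/\sigma$. The theorem applies from any initial time, so $u$ is the only function with the properties in Proposition \ref{existence}.

\begin{thm}\label{structure}
Suppose that Assumption \ref{ass} holds.
\begin{itemize}
\item[(i)] A claim never reduces the optimal utility by more than the fraction $1-\varrho_*$; that is, $\varrho(z)\ge\varrho_*$. The worst-case factor $\wh\phi(z)$ is nondecreasing in $z$, is constant for $z\ge d$, and satisfies $1\le\wh\phi\le(1+\nu)\varrho_*^\gamma$. Both $\wh c$ and $x-d$ increase with $x$.
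\item[(ii)] Uniformly in $t$, $u/x\to k_1(t)$ as $x\to0$ and $u/x\to k_0(t)$ as $x\to\infty$. In both limits,
\[
xA(t,x)\to\Gamma,\qquad d(t,x)/x\to1-\varrho_* .
\]
\item[(iii)] As $x\to\infty$, the difference $u(t,x)-k_0(t)x$ increases to $k_0(t)P(t)$, where
\[
P(t):=\bar s\int_t^Te^{-r(s-t)}\dd s,\qquad\bar s:=L\eta_2^+\mathbf 1_{\{L<\infty\}}+\nu\int z\,\lambda(\dd z).
\]
\item[(iv)] Let $\lambda=0$, $0<L<\infty$, $\eta_2>0$ and $\psi(3+2\Gamma)\ge2$; the last condition holds whenever $\psi\ge2/3$. Then $A_x<0$. There is a continuous threshold $x^*(t)\in(0,\infty)$ such that $\wh\pi^{re}$ increases strictly in $x$ on $(0,x^*(t)]$ and equals $\bar\pi$ on $[x^*(t),\infty)$.
\end{itemize}
\end{thm}
\begin{proof}See Appendix \ref{D}.\end{proof}

\begin{remark}
By (ii), neither linear bound in \eqref{bounds} can be improved. By (iii), a large insurer values its capacity to retain claims at $P(t)$, the present value of the loadings that it saves, whatever its preferences are.
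\end{remark}

Theorem \ref{main} follows from two lemmas, which are proved in Appendix \ref{C}.

\begin{lemm}\label{lower}
Theorem \ref{main}(i) holds. For every $\Q\in\mathcal Q$, the process $\wh U$ is a subsolution for $(\wh a,\Q)$, and every utility process $U$ for $(\wh a,\Q)$ satisfies $U_0\ge u(0,x_0)$.
\end{lemm}

\begin{lemm}\label{upper}
For every $a\in\mathcal A$ we have $J(a,\wh\Q)\le u(0,x_0)$. Equality holds only if $a=\wh a$ up to null sets.
\end{lemm}

\section{Special cases and numerical illustration}\label{s4}
In the model of \cite{DKN} we have $r_0=r_1$, so the bounds \eqref{bounds} coincide. Theorem \ref{main} then gives the following.

\begin{coro}\label{closed}
Let $\lambda=0$, $L=\infty$ and $\eta^+:=(\eta_1,\eta_2^+)^\top\ne0$. Let $k=k_0$ be given by \eqref{k}. For all $\gamma,\psi>0$, $\Phi\ge0$ and $x_0>0$,
\[
\mathcal V=k(0)x_0,\qquad\wh c_t=\delta^\psi k(t)^{1-\psi}\wh X_t,\qquad\wh\pi_t=\frac{\wh X_t}\Gamma\eta^+,\qquad\wh\xi_t=\frac\Phi\Gamma\eta^+ .
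\]
In the utility units of \cite{DKN}, the value is $(k(0)x_0)^{1-\gamma}/(1-\gamma)$.
\end{coro}

\begin{remark}\label{correction}
This differs from Theorem 3.5 in the arXiv version of \cite{DKN}. Take $\Phi=0$ and $\eta_2>0$, and use the same $\eta$ in both results. (The matrix $\Sigma$ printed there lacks a factor $\sqrt{\kappa\beta}$ in one entry.) The value given there is $\widetilde k(0)x_0$ in wealth units, where
\[
1/\widetilde k(t)=e^{r_m(T-t)}+\delta^\psi\int_0^{T-t}e^{r_ms}\dd s,\qquad r_m=-g(1)-r_0-\delta^\psi .
\]
This function solves $\widetilde k'+\widetilde k\,(g(1)+g'(1)(\widetilde k-1)+r_0)=0$, which is our equation for $k$ with $g$ replaced by its tangent at $1$. Since $g$ is strictly convex, $\widetilde k(0)<k(0)$ unless $g(1)+r_0=0$. The discrepancy arises because the upper bound in \cite[Lemma 3.9]{DKN} contains $Y_0$, and by \cite[(2.18)]{DKN} this quantity depends on the strategy.
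\end{remark}

Without jumps, the optimal strategy depends on $(\gamma,\Phi)$ only through $\Gamma$. This is the known equivalence between ambiguity aversion and risk aversion \cite{Mae,Ski}. Jump ambiguity is known to act differently \cite{LPW}, and Theorem \ref{structure}(ii) quantifies this for reinsurance. Let $\lambda\neq0$ and $\Phi_N=\Phi>0$. An ambiguity-neutral insurer with the same portfolio must have risk aversion $\Gamma$, so its limiting retention ratio is $1-(1+\nu)^{-1/\Gamma}$. If $\gamma>1$, then $\ell_\gamma(\varrho)<\ln\varrho$ and $j'(\varrho)>\varrho^{-\Gamma}$ on $(0,1)$. The ambiguity-averse insurer therefore has a strictly smaller limiting retention. The comparison is reversed if $\gamma<1$.

The table solves \eqref{rhostar} for $\nu=0.5$. The last row uses the preference parameters of the numerical section of \cite{DKN}, with $\Phi_N=\Phi$. The entries do not depend on $\psi$, $\delta$, $T$ or the claim law.
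\[
\begin{array}{cc|cc}
\gamma&\Phi_N&1-\varrho_*&(1+\nu)\varrho_*^\gamma\\\hline
5&0&0.0779&1\\
7&0&0.0563&1\\
5&2&0.0545&1.134
\end{array}
\]

\section{Conclusion}\label{s5}
The robust Epstein--Zin reinsurance problem can be solved without the diffusion approximation, without homogeneity and without restrictions on the preference parameters. The optimal treaty is excess-of-loss, and the worst-case model inflates most the frequency of the claims that reach the retention. We have not treated random coefficients, infinite claim intensity or the degenerate case excluded by Assumption \ref{ass}. We do not know whether the condition on $\psi$ in Theorem \ref{structure}(iv) is needed.

\appendix
\section{Proof of Proposition \ref{consistent}}\label{A}
\begin{lemm}\label{comp}
Let $\Delta$ be c\`adl\`ag and adapted, with $\Delta_T\le0$ and $\Delta^+$ of class (D). Suppose that $\Delta+\int f\dd t$ is a local submartingale and that $f\le K\Delta$ on $\{\Delta>0\}$, for a constant $K$. Then $\Delta\le0$.
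\end{lemm}
\begin{proof}
By the Meyer--Tanaka formula, $e^{Kt}\Delta_t^+$ is a local submartingale. It is of class (D), nonnegative and zero at $T$, so it vanishes.
\end{proof}

\begin{proof}[Proof of Proposition \ref{consistent}]
Let $U'$ be a subsolution and $\Delta=\ell_\gamma(U')-\ell_\gamma(U)$. On $\{\Delta>0\}$ we have $\ell_{1/\psi}(c/U')\le\ell_{1/\psi}(c/U)$. Since $(U')^{1-\gamma}-U^{1-\gamma}=(1-\gamma)\Delta$, the difference of the integrands in Definition \ref{util} is at most $(1-\gamma)(\delta\ell_{1/\psi}(c/U)+\ee^\Q)\Delta$ there. Lemma \ref{comp} gives $U'\le U$. For the last assertion, $\ell_{1/\psi}$ is bounded below when $\psi>1$, and $\ee^\Q\ge0$.
\end{proof}

\section{Proof of Proposition \ref{existence}}\label{B}
We use two classical results on $[0,T]\times\R$.

\smallskip
\noindent\textbf{(S)} \emph{Schauder estimate} \cite{Kry96}. If $v\in C^{2+\alpha}$ solves $v_t+\mathsf av_{yy}+\mathsf bv_y+\mathsf cv=f$ and $v(T,\cdot)=0$, with coefficients in $C^\alpha$ and $\inf\mathsf a>0$, then $\|v\|_{2+\alpha}\le C\|f\|_\alpha$. The constant depends only on $\alpha$, $T$, $\inf\mathsf a$ and the norms of the coefficients.

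\smallskip
\noindent\textbf{(E)} \emph{Classical solvability of Bellman equations} (Evans--Krylov--Safonov theory; see \cite{Kry87,Saf,Wang}). Let $\mathsf a^\vartheta(y)$, $\mathsf b^\vartheta(y)$ be bounded and Lipschitz uniformly in $\vartheta$, with $\inf\mathsf a^\vartheta>0$. There are $\alpha\in(0,1)$ and $C$, depending only on these bounds and $T$, with the following property. Whenever $\sup_\vartheta\|f^\vartheta\|_\alpha<\infty$, the problem
\begin{equation}\label{bellman}
v_t+\sup_\vartheta\{\mathsf a^\vartheta v_{yy}+\mathsf b^\vartheta v_y+f^\vartheta\}=0,\qquad v(T,\cdot)=0,
\end{equation}
has a solution with $\|v\|_{2+\alpha}\le C\sup_\vartheta\|f^\vartheta\|_\alpha$.

\smallskip
The estimate in (E) is often stated in the interior. To obtain it up to $t=T$, subtract the solution of $v^0_t+v^0_{yy}+\sup_\vartheta f^\vartheta=0$, $v^0(T,\cdot)=0$. The new free terms have supremum zero at $T$. They can be continued constantly in time, and the solution by zero, beyond $T$.

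We also need the following maximum principle.

\begin{lemm}\label{MP}
Let $\mathcal O\subset\R^n$ be closed. Let $Z$ be bounded and continuous on $[0,T]\times\mathcal O$, of class $C^{1,2}$ on $[0,T)\times\operatorname{int}\mathcal O$, and nonpositive at $t=T$ and on $\partial\mathcal O$. Suppose that at each point where $Z>0$ there is a matrix $0\le\mathsf a\le CI$ with
\[
Z_t+\operatorname{tr}(\mathsf aD^2Z)+C|DZ|+C\sup Z(t,\cdot)\ge0 .
\]
Then $Z\le0$.
\end{lemm}
\begin{proof}
Let $\widetilde Z=e^{(C+1)t}Z$ and suppose that $m=\sup\widetilde Z>0$. For small $\iota>0$, the function $\widetilde Z-\iota\sqrt{1+|y|^2}$ has a maximum at a point with $t<T$ and $y\notin\partial\mathcal O$. There $\widetilde Z_t\le0$, $|D\widetilde Z|\le\iota$ and $D^2\widetilde Z\le\iota I$, and the value of $\widetilde Z$ tends to $m$ as $\iota\to0$. In the limit the hypothesis gives $-(C+1)m+Cm\ge0$, a contradiction.
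\end{proof}

\begin{proof}[Proof of Proposition \ref{existence}]
When $A>0$, the data $(\eta,L)$ enter \eqref{HJB} only through
\[
H(A):=\max_{\pi\in\Pi}\{\pi^\top\eta-\tfrac12|\pi|^2A\}.
\]
Neither $H$ nor $r_0,r_1$ changes if $\eta_1$ is replaced by $|\eta_1|$. If $\eta_1=0$, $\eta_2>0$ and $L=\infty$, they do not change when $(\eta_1,\eta_2,L)$ is replaced by $(\eta_2,0,0)$. So we may assume $\eta_1>0$. Below, $C_\varepsilon$ may depend on $\varepsilon$, while $C$ and $C_0$ do not.

\medskip
\textit{Step 1: a truncated equation.} For small $\varepsilon>0$, let $\mathbb A_\varepsilon(x)$ be the set of controls with
\[
\varepsilon x\le c\le x/\varepsilon,\quad\varepsilon x\le\pi_1\le x/\varepsilon,\quad0\le\pi_2\le L\wedge(x/\varepsilon),\quad0\le R(z)\le z\wedge(1-\varepsilon)x .
\]
These constraints are jointly convex in $(x,a)$. With $y=\ln x$, parametrise the controls by
\[
\frac cx=\vartheta_1,\quad\frac{\pi_1}x=\vartheta_2,\quad\frac{\pi_2}x=\vartheta_3\,(Le^{-y}\wedge\varepsilon^{-1}),\quad\frac{R(z)}x=\vartheta_4(z)\,(ze^{-y}\wedge(1-\varepsilon)),
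\]
where $\vartheta_1,\vartheta_2\in[\varepsilon,1/\varepsilon]$ and $\vartheta_3,\vartheta_4(z)\in[0,1]$. These ratios are bounded and Lipschitz in $y$, uniformly in $\vartheta$ and $z$.

Put $u=xw$ and $v=\ell_\Gamma(w)$. Equation \eqref{HJB} with $\mathbb A_\varepsilon$ in place of $\mathbb A$, multiplied by $x^{-1}w^{-\Gamma}$, becomes \eqref{bellman} with
\begin{gather*}
\mathsf a^\vartheta=\frac{|\pi|^2}{2x^2}\ge\frac{\varepsilon^2}2,\qquad\mathsf b^\vartheta=\frac bx+\Big(\frac12-\Gamma\Big)\frac{|\pi|^2}{x^2},\\
f^\vartheta[w]=w^{1-\Gamma}\Big\{\frac bx-\frac{\Gamma|\pi|^2}{2x^2}+\delta\ell_{1/\psi}\Big(\frac c{xw}\Big)+\int j\Big(\Big(1-\frac Rx\Big)\frac{w(t,y+\ln(1-R/x))}{w(t,y)}\Big)\dd\lambda\Big\}.
\end{gather*}
For $\widetilde v\in C^\alpha$, let $\langle\widetilde v\rangle$ be $\ell_\Gamma^{-1}$ of the projection of $\widetilde v(t,y)$ onto $[\ell_\Gamma(k_0(t)),\ell_\Gamma(k_1(t))]$. Then
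\[
|f^\vartheta[\langle\widetilde v\rangle]|\le C_\varepsilon,\qquad\|f^\vartheta[\langle\widetilde v\rangle]\|_\alpha\le C_\varepsilon(1+\|\widetilde v\|_\alpha).
\]
Let $\mathcal T\widetilde v$ be the solution given by (E) for these free terms. By Lemma \ref{MP} it is unique and $|\mathcal T\widetilde v|\le C_\varepsilon$. Interpolation between this bound and the estimate in (E) gives
\[
\|\mathcal T\widetilde v\|_\alpha\le\tfrac12\|\widetilde v\|_\alpha+C_\varepsilon .
\]
So $\mathcal T$ preserves a closed ball of $C^\alpha$. This ball is convex and compact for locally uniform convergence. On it, $\mathcal T$ is continuous for that convergence, by the $C^{2+\alpha}$ bound and uniqueness. The Schauder--Tychonoff theorem gives a fixed point $v\in C^{2+\alpha}$.

The projection is inactive at this fixed point. To see this, note that
\[
\sup_\vartheta f^\vartheta[k_1]\le k_1^{1-\Gamma}(g(k_1)+r_1)=-\frac{\dd}{\dd t}\ell_\Gamma(k_1),
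\]
by maximising separately over $c$, $\pi$ and $R(z)$. Where $v>\ell_\Gamma(k_1)$ we have $\langle v\rangle=k_1$, and $\langle v\rangle\le k_1$ everywhere. As $j$ is increasing, $f^\vartheta[\langle v\rangle]\le f^\vartheta[k_1]$ at such points. Lemma \ref{MP} gives $v\le\ell_\Gamma(k_1)$.

For the other side, use the control $c=\delta^\psi k_0^{1-\psi}x$, $\pi=x(\eta_1,\eta_2^+\mathbf 1_{\{L=\infty\}})^\top/\Gamma$, $R=0$. It lies in $\mathbb A_\varepsilon(x)$ for small $\varepsilon$, and it gives $f^\vartheta[k_0]=-\frac{\dd}{\dd t}\ell_\Gamma(k_0)$. The same argument yields $v\ge\ell_\Gamma(k_0)$. Thus $u=x\ell_\Gamma^{-1}(v)$ solves the truncated equation, with $w\in C^{2+\alpha}$ and $k_0\le w\le k_1$.

\medskip
\textit{Step 2: concavity.} Fix $(t,x_1,x_2)$ and maximisers $a^i=(c^i,\pi^i,R^i)\in\mathbb A_\varepsilon(x_i)$. Bars denote averages over $i=1,2$, so $\bar a\in\mathbb A_\varepsilon(\bar x)$. Keep these controls frozen. For a positive function $\varphi(t,x_1,x_2)$ define
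\begin{gather*}
\mathcal G=\partial_t+\sum_ib(x_i,a^i)\partial_i+\frac12\sum_{i,m}(\pi^i)^\top\pi^m\partial_{im},\qquad\nabla^\pi=\sum_i\pi^i\partial_i,\\
\varphi^z=\varphi(t,x_1-R^1(z),x_2-R^2(z)),\\
\mathcal K(\varphi,c)=\mathcal G\varphi+F(c,\varphi)-\frac\Gamma2\frac{|\nabla^\pi\varphi|^2}\varphi+\varphi\int j(\varphi^z/\varphi)\,\dd\lambda .
\end{gather*}
The last three terms are perspectives of concave functions, so $\mathcal K$ is concave in $(\varphi,c)$.

Let $\varphi_+=\frac12(u(t,x_1)+u(t,x_2))$ and $\varphi_-=u(t,\bar x)$. Since $\mathcal K(u(t,x_i),c^i)=0$, we get $\mathcal K(\varphi_+,\bar c)\ge0$. Also $\mathcal K(\varphi_-,\bar c)=(u_t+\mathcal L^{\bar a}u)(t,\bar x)\le0$. We compare these inequalities using the identity
\[
\frac{\mathcal K(\varphi,c)}\varphi=\mathcal G\ln\varphi+\frac{1-\Gamma}2|\nabla^\pi\ln\varphi|^2+\delta\ell_{1/\psi}(c/\varphi)+\int j(\varphi^z/\varphi)\,\dd\lambda .
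\]
The function $Z=\ln(\varphi_+/\varphi_-)$ is bounded and vanishes at $T$. The quantities $\nabla^\pi\ln\varphi_\pm$ and $\ln(\varphi_\pm^z/\varphi_\pm)$ are bounded by $C_\varepsilon$. The function $j\circ\exp$ is increasing and locally Lipschitz. Where $Z>0$, we also have $\ell_{1/\psi}(\bar c/\varphi_+)\le\ell_{1/\psi}(\bar c/\varphi_-)$. At such points, therefore,
\[
\mathcal GZ+C_\varepsilon|\nabla^\pi Z|+C_\varepsilon\sup Z(t,\cdot)\ge0 .
\]
In the variables $(\ln x_1,\ln x_2)$ all coefficients are bounded. Lemma \ref{MP} gives $Z\le0$, so $u(t,\cdot)$ is concave.

\medskip
\textit{Step 3: bounds independent of $\varepsilon$.} Concavity and $k_0x\le u\le k_1x$ imply \eqref{bounds}. Hence $xA\ge1/C$. In \eqref{retention} we have $u_x(t,x-d)\ge u_x(t,x)$, so
\begin{equation}\label{drop}
u(t,x-d)\ge\varrho_*u(t,x).
\end{equation}
Consequently there is $C_0\ge2$ such that the untruncated maximisers \eqref{feedback} satisfy
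\begin{equation}\label{C0}
x/C_0\le\wh c\le C_0x,\qquad|\wh\pi|\le C_0x,\qquad x-d\ge x/C_0 .
\end{equation}
Take $\varepsilon\le1/(2C_0)$. The maximiser over $\mathbb A_\varepsilon(x)$ is then \eqref{feedback}, except that $\pi_1=(\eta_1/A)\vee\varepsilon x$. It remains to show that $xA\le C$.

\medskip
\textit{Step 4: a uniform bound on the second derivative.} Put $\mathsf v=\ell_\Gamma(u)$, as a function of $(t,x)$. Then
\begin{gather*}
u^{-\Gamma}(u_t+\mathcal L^au)=\mathsf v_t+b\,\mathsf v_x+\tfrac12|\pi|^2\mathsf v_{xx}+\mathcal S,\\
\mathcal S:=u^{1-\Gamma}\Big\{\delta\ell_{1/\psi}(c/u)+\int j\big(u(t,x-R)/u\big)\dd\lambda\Big\}.
\end{gather*}
Write $\Delta_h\varphi(x)=2\varphi(x)-\varphi(x+h)-\varphi(x-h)$ and
\[
Z(t,x,h):=x^{1+\Gamma}h^{-2}\Delta_h\mathsf v(t,x)\ge0,\qquad0<h\le x/2 .
\]
This function is bounded by $C_\varepsilon$, because $w\in C^{2+\alpha}$. It is bounded by $C$ at $t=T$. By \eqref{bounds}, it is also bounded by $C$ where $h\ge x/(2C_0)$.

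Let $h<x/(2C_0)$, and let $a$ be the maximiser at $(t,x)$. Obtain $a^\pm$ from $a$ by replacing $\pi_1$ with $\pi_1\pm\varepsilon h$. Then $a^\pm\in\mathbb A_\varepsilon(x\pm h)$ by \eqref{C0}; for the bound on $R$, use $1-1/C_0\le(1-1/(2C_0))^2$. The truncated equation holds with equality for $(x,a)$ and with ``$\le0$'' for $(x\pm h,a^\pm)$. Subtracting gives
\begin{equation}\label{second}
\Big(\partial_t+b\,\partial_x+(r+\varepsilon\eta_1)h\,\partial_h+\frac{|\pi|^2}2\partial_{xx}+\varepsilon h\pi_1\partial_{xh}+\frac{\varepsilon^2h^2}2\partial_{hh}\Big)\Delta_h\mathsf v+\Delta_h\mathcal S\ge0,
\end{equation}
where $c$ and $R$ are frozen in $\Delta_h\mathcal S$.

We estimate the last term. Let $x'=x$ or $x'=x-R(z)$. Then $x/C_0\le x'\le x$ and $h\le x'/2$. Concavity of $u$ and of $\ell_\Gamma$ gives
\[
0\le\Delta_hu(t,x')\le u(t,x')^\Gamma\Delta_h\mathsf v(t,x')\le Cx^{-1}h^2\sup Z(t,\cdot).
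\]
The two summands of $\mathcal S$, the second taken before integration, are smooth functions of $(c,u(t,x),u(t,x-R))$ and are homogeneous of degree $1-\Gamma$. When $x$ is replaced by $x\pm h$, these arguments stay in $[x/C,Cx]$ and move by at most $Ch$. Taylor's formula therefore gives
\[
|\Delta_h\mathcal S|\le Cx^{-1-\Gamma}h^2\big(1+\sup Z(t,\cdot)\big).
\]

Now pass to the variables $(\ln x,\ln h)$. The operator in \eqref{second} has a nonnegative second-order part and coefficients bounded by $C$. The weight $x^{-1-\Gamma}h^2$ is the exponential of a linear function of these variables. Hence, for some matrix $0\le\mathsf a\le CI$,
\[
Z_t+\operatorname{tr}(\mathsf aD^2Z)+C|DZ|+C\big(1+\sup Z(t,\cdot)\big)\ge0 .
\]
Apply Lemma \ref{MP} to $Z-Ke^{2C(T-t)}$, with $K$ large and independent of $\varepsilon$. This gives $Z\le Ke^{2CT}$. Since $\mathsf v_{xx}=-Au^{-\Gamma}u_x$, letting $h\to0$ yields $xA\le C$.

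Fix $\varepsilon\le\eta_1/C$. Then $\eta_1/A\ge\varepsilon x$, so no artificial constraint binds and $u$ solves \eqref{HJB}. From now on $\varepsilon$ is fixed.

\medskip
\textit{Step 5: one more derivative.} Put $p=u_x=w+w_y$, so that $xA=\Gamma p/w-(w_y+w_{yy})/p$. The equation reads
\begin{gather}
w_t+wg(p)+p\,\big(r+H(A)/x\big)+I/x=0,\label{weq}\\
I:=\int\big\{(1+\nu)\wh R\,u_x+u\,j(\varrho)\big\}\dd\lambda .\notag
\end{gather}
Regard $H(A)/x$ as a function of $(y,xA)$. Its partial derivatives are $-Le^{-y}(\eta_2-LA)^+$, read as $0$ if $L=\infty$, and $-|\wh\pi|^2/(2x^2)$. They are bounded and Lipschitz when $xA$ ranges over a compact subset of $(0,\infty)$. So the local part of \eqref{weq} has a bounded Lipschitz gradient in $(y,w,w_y,w_{yy})$ near the range of the solution. Its derivative in $w_{yy}$ is $|\wh\pi|^2/(2x^2)\ge1/C$.

Next write $d=sx$ in \eqref{retention}, with $0\le s\le1-1/C_0$. The $s$-derivative of the left side is at least $1/C$, because $j''<0$ and $u_{xx}\le0$. For fixed $s$, both sides are Lipschitz in $y$ and $\alpha/2$-H\"older in $t$, uniformly in $s$. Hence $d/x$ has the same regularity. So does $\wh R(z)/x=(ze^{-y})\wedge(d/x)$, uniformly in $z$. The envelope theorem gives
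\[
I_x=\int\big\{(1+\nu)\wh R\,u_{xx}+(j(\varrho)-\varrho j'(\varrho))u_x+j'(\varrho)u_x(t,x-\wh R)\big\}\dd\lambda .
\]
Thus $\partial_y(I/x)=I_x-I/x$ belongs to $C^\alpha$.

For small $h$, the quotients $(w(t,y+h)-w(t,y))/h$ therefore solve uniformly parabolic linear equations with zero terminal value. The coefficients and right sides are bounded in $C^\alpha$, uniformly in $h$. By (S), $w_y\in C^{2+\alpha}$. In particular $xA$ is Lipschitz in $y$, and the remaining assertions follow from \eqref{feedback} and \eqref{C0}.
\end{proof}

\section{Proofs of Lemmas \ref{lower} and \ref{upper} and of Theorem \ref{main}}\label{C}
The drift of a special semimartingale means the density of its predictable finite variation part. Suppose that $Y>0$ satisfies
\begin{equation}\label{Ydyn}
\dd Y=Y_-\Big(m'\dd t+\varsigma'^\top\dd B+\int(\varrho'(z)-1)N(\dd t,\dd z)\Big)
\end{equation}
and that $\ell_\gamma(Y)$ is special under $\Q$. By It\^o's formula, its $\Q$-drift is
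\begin{equation}\label{ito}
Y^{1-\gamma}\Big(m'-\xi^\top\varsigma'-\frac\gamma2|\varsigma'|^2+\int\phi\,\ell_\gamma(\varrho')\dd\lambda\Big).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lower}]
By Proposition \ref{existence}, the closed-loop equation for $\ln X$ has bounded Lipschitz coefficients. It has a unique strong solution, and $\sup_t\wh X_t^n$ is $\PP$-integrable for every real $n$. The processes $\varsigma$ and $\ln\varrho$ are bounded. Hence $\wh\xi$ and $\ln\wh\phi$ are bounded, and $\wh\Q\in\mathcal Q$. By H\"older's inequality, $\sup_t|\ell_\gamma(\wh U_t)|$ is integrable under every $\Q\in\mathcal Q$.

By \eqref{HJB}, the process $\wh U$ has the form \eqref{Ydyn} with coefficients $(m,\varsigma,\varrho)$, where
\[
m=-\delta\ell_{1/\psi}(\wh c/\wh U)+\frac\Gamma2|\varsigma|^2-\int j(\varrho)\dd\lambda .
\]
By \eqref{ito}, the $\Q$-drift of the process $M$ of Definition \ref{util} is
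\[
\wh U^{1-\gamma}\Big(\frac{|\xi-\Phi\varsigma|^2}{2\Phi}+\int\Big[\phi\,\ell_\gamma(\varrho)+\frac{\phi\ln\phi-\phi+1}{\Phi_N}-j(\varrho)\Big]\dd\lambda\Big),
\]
with the usual conventions if $\Phi=0$ or $\Phi_N=0$. By \eqref{j} this is nonnegative, and it vanishes for $\Q=\wh\Q$. So $\wh U$ is a subsolution for $(\wh a,\Q)$ and a utility process for $(\wh a,\wh\Q)$.

Let $U$ be a utility process for $(\wh a,\Q)$, and suppose that $U_0<\wh U_0$. Put $\tau=\inf\{t:U_t\ge\wh U_t\}\le T$ and
\[
D_t=\exp\int_0^t\big(\delta\ell_{1/\psi}(\wh c_s/\wh U_s)+\ee^\Q_s\big)\dd s\ge1/C .
\]
Before $\tau$ we have $\wh c/U\ge\wh c/\wh U$, so $\ell_\gamma(DU)$ is a local $\Q$-supermartingale on $[0,\tau]$. It is bounded below by $\ell_\gamma(U/C)$, which is of class (D). Hence
\begin{equation}\label{low1}
\ell_\gamma(U_0)\ge\E^\Q\ell_\gamma(D_\tau U_\tau)\ge\E^\Q\ell_\gamma(D_\tau\wh U_\tau).
\end{equation}
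On the other hand, $\ell_\gamma(D\wh U)$ is a local $\Q$-submartingale. If its positive part is of class (D) on $[0,\tau]$, then the right side of \eqref{low1} is at least $\ell_\gamma(\wh U_0)$, a contradiction.

For $\gamma>1$ this property is clear, since $\ell_\gamma$ is bounded above. Let $\gamma\le1$. The $\Q$-drift of $\ln(D\wh U)$ is at least
\[
\ee^\Q-C\Big(1+|\xi|+\int\phi\,\dd\lambda\Big)\ge-C' .
\]
Its local martingale part is a true martingale, since the integrands are bounded and $\Q$ has finite entropy. The function $\ell_\gamma\circ\exp$ is increasing and convex. For stopping times $\tau'\le\tau$, Jensen's inequality gives
\[
\ell_\gamma(e^{-C'T}D_{\tau'}\wh U_{\tau'})\le\E^\Q[\ell_\gamma(D_\tau\wh U_\tau)\mid\mathcal F_{\tau'}].
\]
The variable on the right is integrable by \eqref{low1}, and the class (D) property follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{upper}]
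\textit{Step 1: linearisation along $\wh X$.} Put $p=u_x(t,\wh X_t)$ and $p^z=u_x(t,\wh X_{t-}-\wh R_t(z))$. Let $\Q^*$ be the measure with the bounded kernels $(\Gamma\varsigma,j'(\varrho))$, and let $\mathcal D^*$ denote the drift under $\Q^*$. Define the bounded process
\[
\omega:=g(p)+\frac\Gamma2|\varsigma|^2+\int\big(j(\varrho)+(1-\varrho)j'(\varrho)\big)\dd\lambda .
\]
Then
\begin{equation}\label{linear}
\mathcal D^*\wh U=-\omega\wh U-p\,\wh c,\qquad\mathcal D^*p=-(\omega+r)p .
\end{equation}
The first identity is \eqref{HJB}, because $F(\wh c,u)=ug(u_x)+\wh c\,u_x$. For the second, freeze the maximiser $a$ at $(t,x)$. The function $x'\mapsto(u_t+\mathcal L^au)(t,x')$ is differentiable by Proposition \ref{existence}, and it has a local maximum at $x$. Setting its derivative to zero and using $F_u(\wh c,u)=g(u_x)$ gives the identity.

Let $a\in\mathcal A$ have free capital $X$. For $\iota\ge0$ put
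\[
Y:=(1+\iota)\wh U+p\,(X-\wh X).
\]
By \eqref{bounds} and $X\ge0$, we have $\iota\wh U\le Y\le C(X+\wh X)$. Also $Y_0=(1+\iota)u(0,x_0)$ and $Y_T=X_T+\iota\wh X_T$. The product rule, \eqref{wealth} and \eqref{linear} give
\begin{gather}
\mathcal D^*Y=-\omega Y-p\,(c+\iota\wh c)-\mathsf g_1,\label{Ydrift}\\
\mathsf g_1:=p\,(\wh\pi-\pi)^\top(\eta-A\wh\pi)+\int(\wh R-R)\big((1+\nu)p-j'(\varrho)p^z\big)\dd\lambda .\notag
\end{gather}
The first term of $\mathsf g_1$ is nonnegative because $\wh\pi$ maximises $\pi^\top\eta-\frac12|\pi|^2A$ over the convex set $\Pi$. In the integrand, the last factor vanishes for $z\ge d$, and both factors are nonnegative for $z<d$. Thus $\mathsf g_1\ge0$.

\medskip
\textit{Step 2: the upper bound.} Let $\iota>0$. Then $\ell_\gamma(Y)$ is locally bounded. Write $Y$ in the form \eqref{Ydyn}, so that \eqref{Ydrift} reads
\[
m'=\Gamma\varsigma^\top\varsigma'-\int j'(\varrho)(\varrho'-1)\dd\lambda-\omega-\big(p(c+\iota\wh c)+\mathsf g_1\big)/Y .
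\]
Insert this in \eqref{ito}, and use
\[
j'(\varrho)=\wh\phi\varrho^{-\gamma},\qquad\wh\ee:=\ee^{\wh\Q}=\frac\Phi2|\varsigma|^2+\int\big(j(\varrho)-\wh\phi\,\ell_\gamma(\varrho)\big)\dd\lambda .
\]
The $\wh\Q$-drift of $\ell_\gamma(Y)$ is found to be $-Y^{1-\gamma}(g(p)+\wh\ee+pc/Y+\mathsf g)$, where
\[
\mathsf g:=\frac{\iota p\wh c+\mathsf g_1}Y+\frac\gamma2|\varsigma'-\varsigma|^2+\int\wh\phi\,\big[\ell_\gamma(\varrho)+\varrho^{-\gamma}(\varrho'-\varrho)-\ell_\gamma(\varrho')\big]\dd\lambda\ge0 .
\]
Let $U$ be a subsolution for $(a,\wh\Q)$. By the definition of $g$,
\[
\mathsf g_2(U):=g(p)U+pc-F(c,U)\ge0 .
\]
With $\Delta=\ell_\gamma(U)-\ell_\gamma(Y)$, the process $\Delta+\int f\dd t$ is a local $\wh\Q$-submartingale, where
\begin{equation}\label{f}
f=(1-\gamma)(g(p)+\wh\ee)\Delta+pc\,(U^{-\gamma}-Y^{-\gamma})-Y^{1-\gamma}\mathsf g-U^{-\gamma}\mathsf g_2(U).
\end{equation}
On $\{\Delta>0\}$ the last three terms are nonpositive, and $g(p)+\wh\ee$ is bounded. Moreover $\Delta_T\le0$, and $\Delta^+\le\ell_\gamma(U)^++\ell_\gamma(\iota\wh U)^-$ is of class (D). Lemma \ref{comp} gives $U\le Y$. Letting $\iota\downarrow0$, we obtain $U\le Y$ also for $\iota=0$. In particular $U_0\le u(0,x_0)$.

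\medskip
\textit{Step 3: the case of equality.} Let $U^n$ be subsolutions for $(a,\wh\Q)$ with $U_0^n\to u(0,x_0)$, and take $\iota=0$. Since $U^1\le Y\le C(X+\wh X)$, both $Y$ and $Y_-$ are positive and $\ell_\gamma(Y)$ is special. So \eqref{f} remains valid.

Put $\Theta^n=\ell_\gamma(Y)-\ell_\gamma(U^n)\ge0$ and $\tau_n=\inf\{t\le T:U_t^n<Y_t/2\}$, with $\inf\emptyset=\infty$. Before $\tau_n$ we have $(U^n)^{-\gamma}-Y^{-\gamma}\le2\gamma\Theta^n/Y$. Let $D_t=\exp(-C\int_0^t(1+c_s/Y_s)\dd s)>0$, with $C$ large and independent of $n$. By \eqref{f}, the process
\[
D\Theta^n+\int_0^\cdot D\big(Y^{1-\gamma}\mathsf g+(U^n)^{-\gamma}\mathsf g_2(U^n)\big)\dd t,
\]
stopped at $\tau_n$, is a nonnegative $\wh\Q$-supermartingale. Its initial value tends to $0$, so its supremum tends to $0$ in probability. On $\{\tau_n\le T\}$ we have $\Theta^n_{\tau_n}\ge Y_{\tau_n}^{1-\gamma}|\ell_\gamma(1/2)|$, so $\wh\Q(\tau_n\le T)\to0$. It follows that $U^n\to Y$ uniformly in probability. Fatou's lemma gives $\mathsf g=0$ and $\mathsf g_2(Y)=0$ almost everywhere.

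Thus $\varsigma'=\varsigma$, $\varrho'=\varrho$, $\mathsf g_1=0$ and $c/Y=(\delta/p)^\psi=\wh c/\wh U$. By \eqref{linear} and \eqref{Ydrift}, also $m'=m$. Hence $Y=\wh U$, which means $X=\wh X$. Comparing the Brownian, jump and drift parts of \eqref{wealth} gives $a=\wh a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part (i) is in Lemma \ref{lower}. That lemma also gives $J(\wh a,\Q)\ge u(0,x_0)$, and Lemma \ref{upper} gives $J(a,\wh\Q)\le u(0,x_0)$. The last assertion of (ii) follows from Lemma \ref{lower} and the fact that utility processes are subsolutions. If $a$ is optimal, then $J(a,\wh\Q)\ge\inf_\Q J(a,\Q)=u(0,x_0)$, so $a=\wh a$ by Lemma \ref{upper}.
\end{proof}

\section{Proof of Theorem \ref{structure}}\label{D}
\begin{proof}[Proof of (i)]
The bound $\varrho\ge\varrho_*$ follows from \eqref{drop}. The assertions on $\wh\phi$ then follow from \eqref{worst} and $e^{-\Phi_N\ell_\gamma(\varrho_*)}=(1+\nu)\varrho_*^\gamma$. Consumption increases with $x$ because $u$ increases and $u_x$ does not. Finally, regard \eqref{retention} as an equation for $x'=x-d$. Its left side decreases strictly in $x'$ and increases strictly in $x$, while its right side is nonincreasing in $x$. So $x'$ increases with $x$.
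\end{proof}

\begin{proof}[Proof of (ii)]
By \eqref{bounds}, $w$ is bounded and nonincreasing in $y$. It therefore has a limit $k(t)$ at each end. Since $w,w_y\in C^{2+\alpha}$, the Arzel\`a--Ascoli theorem shows that, uniformly in $t$,
\[
w\to k,\qquad w_t\to k',\qquad w_y,\,w_{yy},\,w_{yyy}\to0 .
\]
Thus $u_x\to k$ and $xA\to\Gamma$. By \eqref{retention} and \eqref{C0}, $d/x\to1-\varrho_*$.

For each $z$, the ratio $\wh R(z)/x$ tends to $1-\varrho_*$ as $x\to0$ and to $0$ as $x\to\infty$. By dominated convergence in \eqref{weq}, $k'+k(g(k)+r_i)=0$, with $i=1$ in the first case and $i=0$ in the second. As $k(T)=1$, we get $k=k_i$.
\end{proof}

\begin{proof}[Proof of (iii)]
Let $n=u-xu_x$. It is nonnegative, nondecreasing in $x$ and zero at $T$. Start $\wh X$ from $(t,x)$. The identity \eqref{Ydrift} does not require $X$ and $\wh X$ to have the same initial value. Apply it with $\iota=0$ to $X\equiv0$ and $a=0$, so that $Y=n(\cdot,\wh X)$. Together with \eqref{linear} it gives
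\[
n(t,x)=\E^{\Q^*}\int_t^Te^{\int_t^s\omega}\,p_s\,\mathsf s(s,\wh X_s)\,\dd s,\qquad\E^{\Q^*}\big[e^{\int_t^s\omega}p_s\big]=e^{-r(s-t)}u_x(t,x),
\]
where
\[
\mathsf s=\wh\pi^\top(\eta-A\wh\pi)+\int\wh R\,\big(1+\nu-j'(\varrho)p^z/p\big)\dd\lambda .
\]
The first term of $\mathsf s$ is $L(\eta_2-LA)^+$, or $0$ if $L=\infty$. Also $1\le j'(\varrho)p^z/p\le1+\nu$. Hence $0\le\mathsf s\le\bar s$. By (ii) and dominated convergence, $\mathsf s(s,x')\to\bar s$ as $x'\to\infty$.

The moments of $\ln(\wh X_s/x)$ under $\Q^*$ are bounded uniformly in $x$. It follows that $n(t,x)\uparrow k_0(t)P(t)$ as $x\to\infty$. Since $(u/x)_x=-n/x^2$, part (ii) gives
\[
u(t,x)-k_0(t)x=\int_1^\infty n(t,sx)\,s^{-2}\dd s,
\]
and the claim follows by monotone convergence.
\end{proof}

\begin{proof}[Proof of (iv)]
Put
\[
q=A_x,\qquad\mathsf n=-u_{xx}/u_x\ge0,\qquad\mathsf m=u_x/u>0,\qquad\mathsf a=-H'(A)=\tfrac12|\wh\pi|^2>0 .
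\]
Then $A=\mathsf n+\Gamma\mathsf m$, and
\begin{equation}\label{rules}
\mathsf m_x=-\mathsf m(\mathsf n+\mathsf m),\qquad\mathsf n_x=q+\Gamma\mathsf m(\mathsf n+\mathsf m),\qquad\wh c_x=\wh c\,(\mathsf m+\psi\mathsf n).
\end{equation}
For $\lambda=0$, the function $\mathsf v=\ell_\Gamma(u)$ solves $\mathsf v_t+\mathsf v_x(rx+H(A))+u^{1-\Gamma}g(u_x)=0$. Differentiate in $x$ and divide by $\mathsf v_x$. Since $g'(u_x)=-\wh c/u$, we obtain
\[
(\ln\mathsf v_x)_t+r-A(rx+H(A))-\mathsf aq+(1-\Gamma)g(u_x)+\wh c\,\mathsf n=0 .
\]
We have $(\ln\mathsf v_x)_x=-A$. Differentiating again, in the sense of distributions, and using \eqref{rules} gives
\[
A_t+(\mathsf aA_x)_x+\mathsf bq+rA=\wh c\,(\psi\mathsf n^2+2\mathsf m\mathsf n+\Gamma\mathsf m^2),\qquad\mathsf b:=rx+H(A)-\mathsf aA-\wh c .
\]
The coefficient $\mathsf a$ is locally Lipschitz in $x$, and the lower-order terms are continuous. By interior $L^2$ regularity for linear parabolic equations, $q_x$ is locally square integrable. One more differentiation shows that $q$ is a continuous weak solution of
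\begin{multline*}
q_t+\big(\mathsf aq_x+(\mathsf a_x+\mathsf b)q\big)_x+\big(r-2\wh c\,(\mathsf m+\psi\mathsf n)\big)q\\
=\wh c\,\big(\psi^2\mathsf n^3+(3\psi+2\psi\Gamma-2)\mathsf m\mathsf n^2+3\psi\Gamma\mathsf m^2\mathsf n+\Gamma\mathsf m^3\big).
\end{multline*}
The right side is positive because $\psi(3+2\Gamma)\ge2$. So, after time reversal, $-q$ is a weak supersolution of a divergence-form equation that is locally uniformly parabolic and has locally bounded coefficients.

Now $x^2q=\partial_y(xA)-xA$ equals $-\Gamma$ at $t=T$. By the proof of (ii), it tends to $-\Gamma$ as $x\to0$ and as $x\to\infty$, uniformly in $t$. If $q$ were not negative everywhere, there would be a largest time $t_0<T$ at which $q(t_0,x_1)=0$ for some $x_1$, with $q<0$ for $t>t_0$. This contradicts the strong maximum principle for weak supersolutions, a consequence of the weak Harnack inequality \cite{Tru}: a continuous nonnegative supersolution that vanishes at a point also vanishes at nearby earlier times.

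Hence $A_x<0$. By (ii), $A(t,\cdot)$ decreases from $\infty$ to $0$. The equation $A(t,x^*(t))=\eta_2/L$ therefore defines a continuous function $x^*$, and the assertion follows from \eqref{feedback}.
\end{proof}

\end{document}
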